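\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{fullpage}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Id}{\mathbb{I}_d}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}

\title[Policy Iteration, Vanishing Viscosity, and Annealing]{Policy Iteration, Vanishing Viscosity, and Annealing for Periodic Hamilton--Jacobi--Bellman Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

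\begin{document}

\begin{abstract}
We estimate the number of policy iterations needed to solve a Hamilton--Jacobi--Bellman equation with small viscosity $\varepsilon$ on the $d$-dimensional torus. The controls are bounded, the data are smooth in space, $D_pH$ is Lipschitz, and each linear equation is solved exactly. At fixed viscosity the rescaled error is dominated, from any initial guess, by Newton's method for the scalar equation $e^r=1$. Hence $\mathcal O(1/\varepsilon)$ iterations suffice, and an example shows that order $1/(\varepsilon|\log\varepsilon|)$ may be necessary.

Our main result is that $\mathcal O(d\log^2(2d/\varepsilon))$ iterations suffice if the viscosity in the controlled directions starts at order one and is lowered geometrically. This requires $H$ to be uniformly convex in those directions for the relevant gradients. It also requires uniform Lipschitz and semiconcavity bounds on the solutions, which are automatic on a finite horizon or with a large discount. Under the same assumptions, $\mathcal O(d\log^2(2d/\delta))$ linear equations give the viscosity solution of the first-order problem with uniform error $\delta$, across shocks. The factor $d$ is optimal up to logarithms among viscosity schedules in $[\varepsilon,1/\varepsilon]$ when $d\varepsilon$ is small.
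\end{abstract}

\maketitle

\section{Introduction}

Let $\varepsilon\in[0,1]$, $T>0$ and $\T^d=\R^d/\Z^d$. We denote by $u^\varepsilon$ the viscosity solution of
\begin{equation}\label{eq:HJB}
  \cD u+H(x,Du)=\varepsilon\Delta u\quad\text{in } Q,
  \qquad H(x,p)=\max_{a\in \mathrm A}\big(-f(x,a)\cdot p-\ell(x,a)\big).
\end{equation}
Two problems are treated together:
\begin{itemize}
\item[(F)] \emph{Finite horizon:} $Q=\T^d\times[0,T]$ and $\cD u=\partial_tu$, with $u(\cdot,0)=g$.
\item[(D)] \emph{Discounted:} $Q=\T^d$ and $\cD u=u/T$.
\end{itemize}
In both, $u^\varepsilon$ is the value function of a control problem with dynamics $dX=f(X,a)\,ds+\sqrt{2\varepsilon}\,dW$. Policy iteration \cite{Howard} replaces \eqref{eq:HJB} by a sequence of linear equations. We ask how many of them are needed when $\varepsilon$ is small or zero.

Policy iteration is a form of Newton's method \cite{PB}. Its convergence has been studied for discretized equations \cite{SR,BMZ} and for nondegenerate diffusions \cite{Puterman,KSS,GTZ,GGKTZ}. For $\varepsilon=0$ the iteration need not be well defined. Tang, Tran and Zhang \cite{TTZ} therefore add a discrete viscosity of size $h$, and prove geometric convergence with a prefactor of the form $e^{C/h}$. As their scheme has error $\mathcal O(\sqrt h)$, this guarantees accuracy $\delta$ after order $\delta^{-2}$ iterations. See \cite{CK} for the discounted problem and \cite{KKCK,YK} for neural implementations. We are not aware of a global bound on the number of iterations that is smaller than the reciprocal of the viscosity, for problems that develop shocks.

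Our starting point is the work of Bensoussan, Nguyen, Tran and Tu \cite{BNTT}. They split off the diffusion as a heat step, and treat the remaining first-order equation by the value-gradient iteration PI-$\lambda$ of \cite{BHYZ}. They prove that this iteration converges geometrically, with no viscosity, for data with bounded Hessian and a short horizon \cite[Theorem 1.4]{BNTT}. In that regime there are no shocks. One would like to know whether a comparable speed is possible after shocks form, and what part the diffusion has to play.

We show that the diffusion is essential. A misplaced shock may move by only about $\varepsilon$ per iteration, and for $\varepsilon=0$ it may not move at all. On the other hand, if the viscosity is lowered at a suitable geometric rate, a single iteration at each level keeps up with the solution. The iteration count then drops from about $1/\varepsilon$ to $\log^2(1/\varepsilon)$.

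\subsection{The Annealed Algorithm}
Let $\Pi$ be an orthogonal projection of $\R^d$, whose range contains the directions in which the control acts. Put $\Delta_\Pi w=\tr(\Pi D^2w)$. For $\tau\ge\varepsilon>0$ let
\[
  A_\tau=\tau\Pi+\varepsilon(\Id-\Pi),
\]
and let $U^\tau$ solve
\begin{equation}\label{eq:level}
  \cD U+H(x,DU)=\tr(A_\tau D^2U)\quad\text{in }Q,
\end{equation}
with $U(\cdot,0)=g$ in case (F). Thus $U^\varepsilon=u^\varepsilon$.

Given a function $v$, let $a_v$ attain the maximum in \eqref{eq:HJB} for $p=Dv$. If $H$ is differentiable in $p$, then
\begin{equation}\label{eq:bv}
  b_v:=-f(x,a_v)=D_pH(x,Dv),\qquad \ell_v:=\ell(x,a_v)=b_v\cdot Dv-H(x,Dv).
\end{equation}
We write $\cP_\tau v$ for the cost of the policy $a_v$ at the level $\tau$. It is the solution $w$ of the linear equation
\begin{equation}\label{eq:eval}
  \cL_{v,\tau}w:=\cD w+b_v\cdot Dw-\tr(A_\tau D^2w)=\ell_v\quad\text{in }Q,
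\end{equation}
with $w(\cdot,0)=g$ in case (F).

\begin{algorithm}[H]
\caption{Policy iteration with a viscosity schedule $(\tau_k)_{k\ge1}$}\label{alg:API}
\begin{enumerate}
\item[Step 1.] Given $v_{k-1}$, compute the maximizing policy $a_{v_{k-1}}$.
\item[Step 2.] Evaluate this policy at the level $\tau_k$, that is, set $v_k=\cP_{\tau_k}v_{k-1}$.
\end{enumerate}
\end{algorithm}

The initial guess $v_0$ is any function in the space $\cC$ of Subsection \ref{sub:not}. The choice $\tau_k\equiv\varepsilon$ gives standard policy iteration. Throughout, we count exact solutions of \eqref{eq:eval}. We do not estimate the cost of solving one such equation.

\subsection{Assumptions And Main Results}
The constants $B,\Lambda,M$ below are at least $1$, and $B_0:=B(1+T)$.
\begin{itemize}
\item[$(\mathbf A_1)$] The set $\mathrm A$ is compact. The functions $f,\ell$ are continuous, and are $C^2$ in $x$. In case (F), $g\in C^3(\T^d)$. Moreover $|D_x^jf|,\,|D_x^j\ell|,\,|D^jg|\le B$ for $j=0,1,2$.
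\item[$(\mathbf A_2)$] The derivative $D_pH$ exists and is Lipschitz, with $|D^2_{xp}H|\le B$ and $D^2_{pp}H\preceq\Lambda\Pi$ a.e.
\item[$(\mathbf A_3)$] For all $\tau\ge\varepsilon>0$ we have $|DU^\tau|\le M$ and $D^2U^\tau\preceq M\Id$.
\item[$(\mathbf A_4)$] There is $\theta\in(0,\Lambda]$ such that $D^2_{pp}H\succeq\theta\Pi$ for a.e.\ $(x,p)$ with $|p|<M+1$.
\end{itemize}
Assumption $(\mathbf A_3)$ follows from $(\mathbf A_1)$ in case (F), and also in case (D) if $2T\sup|D_xf|<1$; see Lemma \ref{lem:A3}. It gives no lower bound on the Hessian, so shocks are allowed. The basic example is
\begin{equation}\label{eq:model}
  f(x,a)=f_0(x)+Ga,\qquad \ell(x,a)=\tfrac12|a|^2+V(x),\qquad \mathrm A=\{|a|\le R\},
\end{equation}
where $G$ is a constant matrix of any rank and $\Pi$ projects onto its range. Here $(\mathbf A_2)$ holds for every $R$, and $(\mathbf A_4)$ holds when $R\ge|G|(M+1)$. The constant $M$ from Lemma \ref{lem:A3} does not depend on $R$.

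The first result concerns standard policy iteration.

\begin{thm}\label{thm:fixed}
Assume $(\mathbf A_1)$--$(\mathbf A_2)$, and let $\tau_k\equiv\varepsilon\in(0,1]$. Set $r_k=\frac{\Lambda}{2\varepsilon}\|v_k-u^\varepsilon\|_\infty$. For every $k\ge1$ we have $v_k\ge u^\varepsilon$ and
\begin{equation}\label{eq:majorant}
  r_{k+1}\le r_k-1+e^{-r_k}.
\end{equation}
Consequently, with $k_0=\lceil r_1\rceil+1\le \Lambda B_0/\varepsilon+2$,
\[
  \|v_{k_0+j}-u^\varepsilon\|_\infty\le\frac{4\varepsilon}{\Lambda}\,2^{-2^j}\qquad\text{for all }j\ge0.
\]
\end{thm}

The right-hand side of \eqref{eq:majorant} is one Newton step for $e^r=1$. It involves neither the dimension nor the horizon.

We now state the main result. Put
\begin{equation}\label{eq:S}
  S=d\log\Big(\frac{288\,\Lambda B_0^2\sqrt d}{\varepsilon^2}\Big)+dT(B+\Lambda M),
\end{equation}
and define the two rates
\begin{equation}\label{eq:rates}
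  \eta_{\mathrm I}(\tau)=\frac{\theta}{20\Lambda S},\qquad
  \eta_{\mathrm{II}}(\tau)=\frac1{20}\min\Big\{\frac1S,\ \frac{\sqrt\tau}{\Lambda M\sqrt{TS}}\Big\}.
\end{equation}

\begin{thm}\label{thm:anneal}
Assume $(\mathbf A_1)$--$(\mathbf A_3)$, and let $\varepsilon\in(0,1]$. Let $\eta=\eta_{\mathrm{II}}$, or assume also $(\mathbf A_4)$ and let $\eta=\eta_{\mathrm I}$. Run Algorithm \ref{alg:API} from any $v_0\in\cC$, with
\[
  \tau_1=2\Lambda B_0,\qquad \tau_{k+1}=\max\big\{(1-\eta(\tau_k))\tau_k,\ \varepsilon\big\}.
\]
Let $K$ be the first index with $\tau_K=\varepsilon$. Then
\begin{equation}\label{eq:track}
  0\le v_k-U^{\tau_k}\le\frac{\tau_k}{\Lambda}\quad(k\ge1),
  \qquad
  0\le v_{K+j}-u^\varepsilon\le\frac{4\varepsilon}{\Lambda}\,4^{-2^j}\quad(j\ge0).
\end{equation}
The index $K$ is bounded as follows.
\begin{itemize}
\item[$(\mathrm i)$] For $\eta=\eta_{\mathrm I}$, with $C$ depending only on $B,\Lambda,M,\theta,T$,
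\[
  K\le 2+\frac{20\Lambda S}{\theta}\log\frac{\tau_1}{\varepsilon}\le C\,d\log^2\frac{2d}{\varepsilon}.
\]
\item[$(\mathrm{ii})$] For $\eta=\eta_{\mathrm{II}}$,
\[
  K\le 2+20S\log\frac{\tau_1}{\varepsilon}+40\Lambda M\sqrt{\frac{TS}{\varepsilon}} .
\]
\end{itemize}
\end{thm}

For $k\ge K$ the function $v_k$ is the cost of a feedback policy in the original problem. So \eqref{eq:track} also bounds the suboptimality of that policy. Taking $\varepsilon$ small gives a method for the first-order equation.

\begin{cor}\label{cor:first}
Assume $(\mathbf A_1)$--$(\mathbf A_4)$, and let $\delta\in(0,1]$. There are $c,C>0$, depending only on $B,\Lambda,M,\theta,T$, such that the schedule of Theorem \ref{thm:anneal} with $\eta=\eta_{\mathrm I}$ and $\varepsilon=c\delta^2/d$ gives
\[
  \|v_K-u^0\|_\infty\le\delta,\qquad K\le C\,d\log^2\frac{2d}{\delta}.
\]
\end{cor}

The last result gives lower bounds. It also covers the iteration PI-$\lambda$ of \cite{BHYZ,BNTT} with a viscosity added, namely
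\begin{equation}\label{eq:PIlambda}
  \cD\lambda_k+\big(D_pH(x,\lambda_{k-1})\cdot D\big)\lambda_k-\tau_k\Delta\lambda_k=-D_xH(x,\lambda_{k-1}),
\end{equation}
with $\lambda_k(\cdot,0)=Dg$ in case (F).

\begin{thm}\label{thm:lower}
There are absolute constants $c>0$ and $B,M\ge1$ with the following property. In every dimension $d\ge1$, and in each of the cases $(\mathrm F)$ and $(\mathrm D)$, there is a problem \eqref{eq:model} with $T=1$ and $g=0$ that satisfies $(\mathbf A_1)$--$(\mathbf A_4)$ with $\Pi=\Id$ and $\Lambda=\theta=1$, and for which the following holds. Let $0<\varepsilon\le c/d$, let $\varepsilon\le\tau_k\le\bar\tau\le1/\varepsilon$ for all $k$, and start from $v_0=0$ and $\lambda_0=0$. Then
\[
  \|v_k-u^\varepsilon\|_\infty\ge1
  \quad\text{and}\quad
  \|\lambda_k-Du^\varepsilon\|_\infty\ge c
  \qquad\text{whenever}\quad
  1\le k\le c\,\frac{d+1/\bar\tau}{\log(1/\varepsilon)} .
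\]
\end{thm}

Consider the class of problems with these constants, and let $\varepsilon\le c/d$. The three theorems give the following bounds on the worst-case number of steps that Algorithm \ref{alg:API} needs to reach accuracy $\varepsilon$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
\hline
 & necessary & sufficient\\
\hline
fixed viscosity & $c/(\varepsilon\log(1/\varepsilon))$ & $C/\varepsilon$\\
best schedule in $[\varepsilon,1/\varepsilon]$ & $cd/\log(1/\varepsilon)$ & $Cd\log^2(1/\varepsilon)$\\
\hline
\end{tabular}
\end{center}

\subsection{Approach}
The usual proof that policy iteration is monotone takes $v_k$ as a supersolution of the equation for $v_{k+1}$. We take instead
\[
  u^\varepsilon+\Phi(v_k-u^\varepsilon)
\]
for an explicit concave function $\Phi$. The diffusion, acting on $\Phi$, produces a term quadratic in $Dv_k-Du^\varepsilon$. This term pays for the error made in linearizing $H$, and \eqref{eq:majorant} follows. In particular, quadratic convergence sets in at a distance of order $\varepsilon$ in the uniform norm. The comparison of Newton's method with a scalar iteration goes back to Kantorovich \cite{KA}, whose majorant requires a good initial guess.

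For Theorem \ref{thm:anneal} we keep the iterates within distance $\tau/\Lambda$ of the curve $\tau\mapsto U^\tau$. This is the plan of a short-step interior point method \cite{NN}. Continuation in the viscosity and coarse-to-fine initialization are also familiar in computations \cite{AL,AFK}. What has to be proved is that the cost of a nearly optimal policy is insensitive to the viscosity. Diffusions with different viscosities have mutually singular laws, and the iterates have no useful Hessian bound. We use the adjoint method of Evans \cite{Evans} and the entropy balance of the adjoint density. Chaintron and Daudin \cite{CD} used entropy in this way, along the optimal flow, to obtain the vanishing viscosity rate $\varepsilon|\log\varepsilon|$; see also \cite{CG}. Here the flow is that of the current policy. The resulting error terms are absorbed by making $\Phi$ more concave.

For Theorem \ref{thm:lower} we place a reward near one point and start from the zero control. An exponential barrier shows that the set where the policy is not negligible grows by at most $C\min\{\bar\tau,1/d\}\log(1/\varepsilon)$ in each step.

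\subsection{Notations}\label{sub:not}
We write $|\cdot|$ for the Euclidean norm of vectors and for the operator norm of matrices and tensors. The norm $\|\cdot\|_\infty$ is the supremum norm. The space $\cC$ is $C^{2+\frac12,1+\frac14}(Q)$ in case (F) and $C^{2+\frac12}(\T^d)$ in case (D). A \emph{supersolution at level $\tau$} is a function $v\in\cC$ with
\[
  \cD v+H(x,Dv)\ge\tr(A_\tau D^2v),
\]
and with $v(\cdot,0)=g$ in case (F). In case (D), time arguments and conditions at $t=0$ are to be ignored, and $\partial_tw=0$.

\subsection{Organization of the paper}
Section \ref{sec:fixed} contains the basic estimates and the proof of Theorem \ref{thm:fixed}. Section \ref{sec:anneal} treats a change of viscosity and proves Theorem \ref{thm:anneal} and Corollary \ref{cor:first}. Theorem \ref{thm:lower} is proved in Section \ref{sec:lower}.

\section{Error Analysis at Fixed Viscosity}\label{sec:fixed}

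From now on we assume $(\mathbf A_1)$--$(\mathbf A_2)$, $\varepsilon\in(0,1]$ and $\tau\ge\varepsilon$.

\subsection{Basic properties and gradient estimates}
We use the classical theory of uniformly parabolic and elliptic equations \cite{LSU,GT,FS}. Since $H$ is Lipschitz in $p$, equation \eqref{eq:level} has a unique solution $U^\tau\in\cC$, which is the value function of the associated control problem. If $v\in\cC$, then $b_v$ and $\ell_v$ are Lipschitz in $x$ and H\"older continuous in $t$. Hence $\cP_\tau v\in\cC$ is well defined. Note that $U^\tau=\cP_\tau U^\tau$.

Let $w=\cP_\tau v$. By convexity, $H(x,Dw)\ge b_v\cdot Dw-\ell_v$, so $w$ is a supersolution at level $\tau$. By \eqref{eq:bv} we have $|b_v|,|\ell_v|\le B$. The maximum principle then gives
\begin{equation}\label{eq:basic}
  \|\cP_\tau v\|_\infty\le B_0,\qquad 0\le\cP_\tau v-U^\tau\le2B_0 .
\end{equation}
We also record two consequences of $0\preceq D^2_{pp}H\preceq\Lambda\Pi$. For all $p,p',\xi\in\R^d$,
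\begin{gather}
  0\le H(x,p')-H(x,p)-D_pH(x,p)\cdot(p'-p)\le\tfrac\Lambda2|\Pi(p'-p)|^2,\label{eq:breg}\\
  \big|\big(D_pH(x,p')-D_pH(x,p)\big)\cdot\xi\big|\le\Lambda|\Pi(p'-p)|\,|\Pi\xi|.\label{eq:lipb}
\end{gather}

\begin{lem}\label{lem:A3}
Let $L=\sup|D_xf|$. In case $(\mathrm D)$ assume $2LT<1$. Then $(\mathbf A_3)$ holds. The constant $M$ depends only on $T$, on $L$, and on bounds for the first and second $x$-derivatives of $f,\ell,g$.
\end{lem}

\begin{proof}
Fix a control process and a Brownian path. Let $X_s$ solve $dX=f(X,a)\,ds+(2A_\tau)^{1/2}dW$ with $X_0=x$. The noise is additive, so Gr\"onwall's inequality gives
\[
  |D_xX_s|\le e^{Ls},\qquad |D^2_xX_s|\le s\,e^{2Ls}\sup|D_x^2f| .
\]
Therefore the cost of this control, as a function of $x$, has first and second derivatives bounded by a constant $M$ of the stated form. In case (D) the time integrals converge because $2L<1/T$. The Lipschitz bound and the upper bound on the Hessian pass to the infimum over controls.
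\end{proof}

The next estimate is crude. In the upper bounds it enters only through a logarithm.

\begin{lem}[Gradient Estimate]\label{lem:grad}
Let $A\succeq\varepsilon\Id$ be a constant symmetric matrix, and let $\beta\ge1$. Suppose that $w\in\cC$ satisfies
\[
  |w|\le\beta,\qquad |Dw(\cdot,0)|\le\beta,\qquad |\partial_tw-\tr(AD^2w)|\le\beta(1+|Dw|).
\]
Then $\|Dw\|_\infty\le9\beta^2/\varepsilon$. In particular, for every $v\in\cC$,
\begin{equation}\label{eq:gradP}
  \|D\cP_\tau v\|_\infty\le36B_0^2/\varepsilon .
\end{equation}
\end{lem}

\begin{proof}
Let $Z_s$ be a centered Gaussian vector with covariance $2sA$. For a bounded function $\varphi$ and a unit vector $\xi$,
\[
  \big|\partial_\xi\,\mathbb E\varphi(x+Z_s)\big|
  =\big|\mathbb E\big[\varphi(x+Z_s)\,\xi\cdot(2sA)^{-1}Z_s\big]\big|
  \le\frac{\|\varphi\|_\infty}{\sqrt{\varepsilon s}} .
\]
Take $s=\varepsilon/(16\beta^2)$, and apply Duhamel's formula on $[\max\{t-s,0\},t]$. In case (D), regard $w$ as constant in time and take $t=s$. We obtain
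\[
  \|Dw\|_\infty\le\max\Big\{\beta,\frac{\beta}{\sqrt{\varepsilon s}}\Big\}
  +2\beta\sqrt{\frac s\varepsilon}\,\big(1+\|Dw\|_\infty\big)
  =\frac{4\beta^2}{\varepsilon}+\frac12\big(1+\|Dw\|_\infty\big).
\]
This proves the first claim. By \eqref{eq:eval}, the function $w=\cP_\tau v$ satisfies the hypotheses with $\beta=2B_0$; in case (D) we use that $|w|/T\le B$.
\end{proof}

\subsection{A concave comparison function}

\begin{prop}\label{prop:barrier}
Let $v$ be a supersolution at level $\tau$. Suppose that $z:=v-U^\tau$ satisfies $0\le z\le m$. For $\mu>0$ define
\[
  \Phi(s)=s-\mu\big(e^{(s-m)/\mu}-e^{-m/\mu}\big),\qquad \psi=U^\tau+\Phi(z).
\]
Then $\Phi(0)=0$, $\ 0\le\Phi'\le1$ on $[0,m]$, and
\begin{equation}\label{eq:barrier}
  \cL_{v,\tau}\psi\ge\ell_v+\Big(\frac\tau\mu-\frac\Lambda2\Big)e^{(z-m)/\mu}\,|\Pi Dz|^2\quad\text{in }Q.
\end{equation}
\end{prop}

\begin{proof}
Write $U=U^\tau$ and $\cL=\cL_{v,\tau}$, and set
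\[
  \mathcal R=H(x,DU)-H(x,Dv)-b_v\cdot(DU-Dv).
\]
By \eqref{eq:breg}, $0\le\mathcal R\le\frac\Lambda2|\Pi Dz|^2$. The equation for $U$ and the inequality for $v$ give
\[
  \cL U=b_v\cdot DU-H(x,DU)=\ell_v-\mathcal R,\qquad
  \cL v\ge b_v\cdot Dv-H(x,Dv)=\ell_v .
\]
Hence $\cL z\ge\mathcal R$.

Put $E=e^{(z-m)/\mu}\in(0,1]$. Then $\Phi'(z)=1-E$ and $\Phi''(z)=-E/\mu$. We have $\cD\Phi(z)\ge\Phi'(z)\cD z$. Indeed, this is an equality in case (F), and in case (D) it holds because $\Phi$ is concave and $\Phi(0)=0$. Since $A_\tau\succeq\tau\Pi$,
\[
  \cL\Phi(z)\ge\Phi'(z)\,\cL z-\Phi''(z)\,A_\tau Dz\cdot Dz
  \ge(1-E)\mathcal R+\frac{\tau}{\mu}E\,|\Pi Dz|^2 .
\]
Adding $\cL U=\ell_v-\mathcal R$, we find $\cL\psi\ge\ell_v+E\big(\frac\tau\mu|\Pi Dz|^2-\mathcal R\big)$. The upper bound for $\mathcal R$ gives \eqref{eq:barrier}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:fixed}}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
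For $k\ge1$, the function $v_k$ is a supersolution at level $\varepsilon$, and $v_k\ge u^\varepsilon$. Apply Proposition \ref{prop:barrier} with $\tau=\varepsilon$, $\mu=2\varepsilon/\Lambda$ and $m=\mu r_k$. It gives
\[
  \cL_{v_k,\varepsilon}\psi\ge\ell_{v_k}=\cL_{v_k,\varepsilon}v_{k+1},
\]
and $\psi(\cdot,0)=g$. By the maximum principle,
\[
  0\le v_{k+1}-u^\varepsilon\le\Phi(z)\le\Phi(m)=\mu\big(r_k-1+e^{-r_k}\big).
\]
This is \eqref{eq:majorant}. In particular $(r_k)$ is nonincreasing. The bound $r_1\le\Lambda B_0/\varepsilon$ follows from \eqref{eq:basic}.

Suppose that $r_n>1$. Then each of the first $n-1$ steps lowers $r$ by at least $1-e^{-1}>0.6$. Thus $\sum_{k<n}e^{-r_k}\le e^{-1}\sum_{i\ge1}e^{-0.6i}<1$. Summing \eqref{eq:majorant} gives $1<r_n<r_1-(n-1)+1$, that is, $n<r_1+1$. Hence $r_{k_0}\le1$.

Finally, $r-1+e^{-r}\le r^2/2$ for $r\ge0$, so
\begin{equation}\label{eq:quad}
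  r_{k+1}/2\le(r_k/2)^2 .
\end{equation}
It follows that $r_{k_0+j}\le2\cdot2^{-2^j}$, as claimed.
\end{proof}

\section{Error Analysis of the Annealed Algorithm}\label{sec:anneal}

In this section we also assume $(\mathbf A_3)$. When $(\mathbf A_4)$ is not assumed, we set $\theta=0$.

\subsection{The adjoint density and entropy estimates}
Fix $v\in\cC$, a level $\tau'\ge\varepsilon$, and a smooth positive probability density $\rho_0$ on $\T^d$. In case (F), fix also $t_0\in(0,T]$, let $Q_0=\T^d\times[0,t_0]$, and let $\rho$ solve
\begin{equation}\label{eq:adjF}
  -\partial_t\rho-\dv(b_v\rho)-\tr(A_{\tau'}D^2\rho)=0\quad\text{in }Q_0,\qquad\rho(\cdot,t_0)=\rho_0 .
\end{equation}
In case (D), let $Q_0=\T^d$, and let $\rho$ solve
\begin{equation}\label{eq:adjD}
  \rho/T-\dv(b_v\rho)-\tr(A_{\tau'}D^2\rho)=\rho_0\quad\text{in }Q_0 .
\end{equation}
The field $b_v$ is Lipschitz in $x$. So these equations have unique strong solutions, which are continuous and strictly positive. Integration by parts gives
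\begin{equation}\label{eq:dual}
  \int_{Q_0}\rho\le T,\qquad
  \int_{\T^d}\varphi(\cdot,t_0)\rho_0=\int_{Q_0}\rho\,\cL_{v,\tau'}\varphi
  \quad\text{for }\varphi\in\cC\text{ with }\varphi(\cdot,0)=0 .
\end{equation}

\begin{lem}[Entropy Estimate]\label{lem:entropy}
We have
\[
  \tau'\int_{Q_0}\frac{|\Pi D\rho|^2}{\rho}\le\log\|\rho_0\|_\infty-\int_{Q_0}b_v\cdot D\rho .
\]
\end{lem}

\begin{proof}
In case (F), multiply \eqref{eq:adjF} by $\log\rho$ and integrate. With $\bar\rho=\rho(\cdot,0)$ we get
\[
  \int_{Q_0}\frac{A_{\tau'}D\rho\cdot D\rho}{\rho}+\int_{Q_0}b_v\cdot D\rho
  =\int_{\T^d}\rho_0\log\rho_0-\int_{\T^d}\bar\rho\log\bar\rho .
\]
In case (D), put $\bar\rho=\rho/T$ and multiply \eqref{eq:adjD} by $\log\bar\rho$. We get the same identity, with $\int\rho_0\log\bar\rho$ in place of $\int\rho_0\log\rho_0$. In both cases $\bar\rho$ is a probability density. By Jensen's inequality,
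\[
  \int_{\T^d}\bar\rho\log\bar\rho\ge0,\qquad
  \int_{\T^d}\rho_0\log\bar\rho\le\int_{\T^d}\rho_0\log\rho_0\le\log\|\rho_0\|_\infty .
\]
It remains to use $A_{\tau'}\succeq\tau'\Pi$.
\end{proof}

We have no bound for $\dv b_v$. For the optimal drift, semiconcavity provides one.

\begin{lem}[Divergence Estimate]\label{lem:div}
Let $U=U^\tau$ and $N=\tr\big(\Pi(M\Id-D^2U)\big)$. Then $N\ge\max\{0,-\Delta_\Pi U\}$, and
\[
  \dv b_U\le d(B+\Lambda M)-\theta N\quad\text{a.e.\ in }Q.
\]
\end{lem}

\begin{proof}
The matrix $M\Id-D^2U$ is nonnegative, and $N=M\tr\Pi-\Delta_\Pi U$. This gives the first claim. If $H$ is smooth, then
\[
  \dv b_U=\tr D^2_{xp}H+M\tr D^2_{pp}H-\tr\big(D^2_{pp}H\,(M\Id-D^2U)\big),
\]
with the derivatives of $H$ evaluated at $(x,DU)$. Since $|DU|\le M$, we have $\theta\Pi\preceq D^2_{pp}H\preceq\Lambda\Id$ there, and the inequality follows. In general, keep $U$ fixed and mollify $H$ in $(x,p)$ at a scale less than $1$. The bounds on the second derivatives are preserved for $|p|\le M$. The corresponding vector fields converge uniformly to $b_U$, so the inequality passes to the limit in distributions.
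\end{proof}

\subsection{One step with a change of viscosity}

\begin{prop}\label{prop:step}
Let $\tau'=(1-\eta)\tau\ge\varepsilon$, where either $0\le\eta\le\eta_{\mathrm{II}}(\tau)$, or $(\mathbf A_4)$ holds and $0\le\eta\le\eta_{\mathrm I}(\tau)$. Let $v$ be a supersolution at level $\tau$ with $0\le v-U^\tau\le\tau/\Lambda$. Then
\[
  0\le\cP_{\tau'}v-U^{\tau'}\le\tau'/\Lambda .
\]
\end{prop}

\begin{proof}
Write $U=U^\tau$, $z=v-U$ and $w=\cP_{\tau'}v$. The lower bound is part of \eqref{eq:basic}. Note that $S\ge1$, and that $\eta\le1/(20S)$ under either hypothesis. Set
\[
  \varrho=\frac{\varepsilon^2}{288\,\Lambda B_0^2}.
\]
Let $\rho_0$ be a smooth positive probability density with $\rho_0\le(\sqrt d/\varrho)^d$. By \eqref{eq:S},
\begin{equation}\label{eq:Sbound}
  \log\|\rho_0\|_\infty+dT(B+\Lambda M)\le S .
\end{equation}
Let $\rho$ be the adjoint density defined above, and put
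\[
  X=\frac{\Lambda^2}{\tau}\int_{Q_0}|\Pi Dz|^2\rho,\qquad
  J=\tau\int_{Q_0}\frac{|\Pi D\rho|^2}{\rho}.
\]

\medskip\noindent
{\it Step 1. Estimate for $J$.}
Write $b_v=b_U+(b_v-b_U)$. Integrate by parts in the first term, and use \eqref{eq:lipb} and the Cauchy--Schwarz inequality in the second. With Lemma \ref{lem:div} this gives
\[
  -\int_{Q_0}b_v\cdot D\rho
  \le\int_{Q_0}\rho\dv b_U+\Lambda\int_{Q_0}|\Pi Dz|\,|\Pi D\rho|
  \le dT(B+\Lambda M)-\theta\int_{Q_0}N\rho+\sqrt{XJ}.
\]
By Lemma \ref{lem:entropy} and \eqref{eq:Sbound},
\[
  (1-\eta)J+\theta\int_{Q_0}N\rho\le S+\sqrt{XJ}\le S+X+\frac J4 .
\]
Therefore
\begin{equation}\label{eq:J}
  \frac J2+\theta\int_{Q_0}N\rho\le S+X\le S(1+X).
\end{equation}

\medskip\noindent
{\it Step 2. Estimate for $w-U$ on average.}
Apply Proposition \ref{prop:barrier} with $\mu=m=\tau/\Lambda$. This value of $\mu$ is half of the one used at fixed viscosity, which leaves a positive term in \eqref{eq:barrier}. Since $1/(2e)\ge1/6$,
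\begin{equation}\label{eq:psi}
  \cL_{v,\tau}\psi\ge\ell_v+\frac\Lambda6|\Pi Dz|^2,\qquad \psi-U\le\Phi(m)=\frac{\tau}{e\Lambda}.
\end{equation}
We have $\cL_{v,\tau'}=\cL_{v,\tau}+\eta\tau\Delta_\Pi$ and $\cL_{v,\tau'}w=\ell_v$. Hence
\[
  \cL_{v,\tau'}(w-\psi)\le-\frac\Lambda6|\Pi Dz|^2-\eta\tau\,\Delta_\Pi\Phi(z)-\eta\tau\,\Delta_\Pi U .
\]
The function $w-\psi$ vanishes at $t=0$. By \eqref{eq:dual},
\begin{equation}\label{eq:split}
  \frac\Lambda\tau\int_{\T^d}(w-\psi)(\cdot,t_0)\,\rho_0\le-\frac X6+I_1+I_2,
\end{equation}
where
\[
  I_1=-\eta\Lambda\int_{Q_0}\rho\,\Delta_\Pi\Phi(z),\qquad
  I_2=-\eta\Lambda\int_{Q_0}\rho\,\Delta_\Pi U .
\]

For $I_1$, integrate by parts and use $0\le\Phi'\le1$ and \eqref{eq:J}:
\[
  I_1=\eta\Lambda\int_{Q_0}\Phi'(z)\,\Pi Dz\cdot\Pi D\rho
  \le\eta\sqrt{XJ}\le\sqrt2\,\eta S(1+X)\le\frac3{40}(1+X).
\]
For $I_2$, suppose first that $(\mathbf A_4)$ holds and $\eta\le\eta_{\mathrm I}(\tau)$. By Lemma \ref{lem:div} and \eqref{eq:J},
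\[
  I_2\le\eta\Lambda\int_{Q_0}N\rho\le\frac{\eta\Lambda S}{\theta}(1+X)\le\frac1{20}(1+X).
\]
Suppose next that $\eta\le\eta_{\mathrm{II}}(\tau)$. Integrate by parts, and use $|DU|\le M$ and $\int_{Q_0}\rho\le T$:
\[
  I_2=\eta\Lambda\int_{Q_0}DU\cdot\Pi D\rho
  \le\eta\Lambda M\sqrt{\frac{TJ}{\tau}}
  \le\frac1{20}\sqrt{\frac JS}\le\frac1{20}\sqrt{2(1+X)}\le\frac3{40}(1+X).
\]
In both cases $I_1+I_2\le\frac3{20}(1+X)$. As $\frac3{20}<\frac16$, the right-hand side of \eqref{eq:split} is at most $\frac3{20}$, whatever the value of $X$. Together with \eqref{eq:psi}, this yields
\begin{equation}\label{eq:avg}
  \int_{\T^d}(w-U)(\cdot,t_0)\,\rho_0\le\Big(\frac1e+\frac3{20}\Big)\frac\tau\Lambda .
\end{equation}

\medskip\noindent
{\it Step 3. Pointwise estimate for $w-U$.}
Estimate \eqref{eq:avg} remains true if $\rho_0$ is only nonnegative. To see this, apply it to $(1-s)\rho_0+s$ and let $s\downarrow0$. Given $x_0\in\T^d$, there is a smooth probability density $\rho_0\le(\sqrt d/\varrho)^d$ supported in the cube with center $x_0$ and side $2\varrho/\sqrt d$. Its support lies within distance $\varrho$ of $x_0$. By \eqref{eq:gradP}, $\|D(w-U)\|_\infty\le72B_0^2/\varepsilon$. So $(w-U)(x_0,t_0)$ differs from the average in \eqref{eq:avg} by at most
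\[
  \frac{72B_0^2\varrho}{\varepsilon}=\frac{\varepsilon}{4\Lambda}\le\frac{\tau}{4\Lambda}.
\]
Since $x_0$ and $t_0$ are arbitrary,
\[
  w-U\le\Big(\frac1e+\frac3{20}+\frac14\Big)\frac\tau\Lambda\quad\text{in }Q.
\]

\medskip\noindent
{\it Step 4. Passage to the level $\tau'$.}
By $(\mathbf A_3)$,
\[
  \cD U+H(x,DU)-\tr(A_{\tau'}D^2U)=\eta\tau\,\Delta_\Pi U\le\eta\tau dM .
\]
The comparison principle gives $U-U^{\tau'}\le\eta\tau dMT\le\eta\tau S/\Lambda\le\tau/(20\Lambda)$. We conclude that
\[
  w-U^{\tau'}\le\Big(\frac1e+\frac3{20}+\frac14+\frac1{20}\Big)\frac\tau\Lambda
  \le\frac{19}{20}\cdot\frac\tau\Lambda\le\frac{\tau'}\Lambda .\qedhere
\]
\end{proof}

\subsection{Proofs of Theorem \ref{thm:anneal} and Corollary \ref{cor:first}}

\begin{proof}[Proof of Theorem \ref{thm:anneal}]
For $k\ge1$, the function $v_k$ is a supersolution at level $\tau_k$. By \eqref{eq:basic}, $0\le v_1-U^{\tau_1}\le2B_0=\tau_1/\Lambda$. Proposition \ref{prop:step} and induction give the first part of \eqref{eq:track}.

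From step $K$ on, the algorithm is standard policy iteration. In the notation of Theorem \ref{thm:fixed} we have $r_K\le1/2$. Then \eqref{eq:quad} gives $r_{K+j}\le2\cdot4^{-2^j}$, which is the second part of \eqref{eq:track}.

It remains to bound $K$. For $k\le K-2$ we have $\tau_{k+1}=(1-\eta(\tau_k))\tau_k>\varepsilon$. Such a step lowers $\log\tau$ by at least $\eta(\tau_k)$. For $\eta=\eta_{\mathrm I}$ this proves the first inequality in (i). The second follows from \eqref{eq:S}.

For $\eta=\eta_{\mathrm{II}}$, the same argument shows that at most $20S\log(\tau_1/\varepsilon)$ of these steps have $\eta(\tau_k)=1/(20S)$. In each of the others,
\[
  \tau_{k+1}^{-1/2}-\tau_k^{-1/2}\ge\frac{\eta(\tau_k)}{2\sqrt{\tau_k}}=\frac1{40\Lambda M\sqrt{TS}} .
\]
Since $\tau_k^{-1/2}\le\varepsilon^{-1/2}$, there are at most $40\Lambda M\sqrt{TS/\varepsilon}$ such steps. This proves (ii).
\end{proof}

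\begin{proof}[Proof of Corollary \ref{cor:first}]
By $(\mathbf A_3)$, the functions $u^\varepsilon$ and their limit $u^0$ are $M$-Lipschitz in $x$. By $(\mathbf A_1)$, $|H(x,p)-H(y,p)|\le B(1+|p|)|x-y|$. The classical doubling argument \cite{CL,Tran}, with the penalization $|x-y|^2/(2s)$, gives
\[
  \|u^\varepsilon-u^0\|_\infty\le M^2s+T\Big(\frac{d\varepsilon}{s}+B(1+M)Ms\Big)\qquad\text{for all }s>0.
\]
Taking $s=\sqrt{d\varepsilon}$, we obtain
\begin{equation}\label{eq:vv}
  \|u^\varepsilon-u^0\|_\infty\le C(B,M,T)\sqrt{d\varepsilon}.
\end{equation}
By \eqref{eq:track}, $\|v_K-u^0\|_\infty\le\varepsilon+C(B,M,T)\sqrt{d\varepsilon}$. This is at most $\delta$ if $\varepsilon=c\delta^2/d$ with $c$ small. The bound on $K$ follows from Theorem \ref{thm:anneal}(i).
\end{proof}

\section{Lower Bounds for Policy Iteration and PI-$\lambda$}\label{sec:lower}

In this section $C$ denotes absolute constants, and $c$ is a sufficiently small absolute constant.

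\subsection{A problem with a localized reward}
Let $q(x)=\sum_{i=1}^d\sin^2(\pi x_i)$. Direct computation gives
\begin{equation}\label{eq:q}
  4\pi^2q(1-q)\le|Dq|^2\le4\pi^2q,\qquad\Delta q=2\pi^2(d-2q).
\end{equation}
The tensors $D^2q$ and $D^3q$ are diagonal, so their norms are at most $C$. Fix a smooth function $\chi:\R\to[0,1]$ with $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$. In \eqref{eq:model} take $T=1$, $g=0$, $G=\Id$, and
\[
  V=-8\chi(16q),\qquad f_0=\gamma\,\chi(q)\,Dq .
\]
Thus $V=0$ on $\{q\ge1/8\}$, and the drift $f_0$ points away from the reward.

By \eqref{eq:q}, the functions $V$ and $\chi(q)Dq$, and their first two derivatives, are bounded independently of $d$. Fix an absolute constant $\gamma\in(0,1/4]$ such that $|Df_0|\le1/4$. Lemma \ref{lem:A3} gives $(\mathbf A_3)$ with an absolute constant $M\ge1$ that does not depend on $R$. Take $R=M+1$. Then
\begin{equation}\label{eq:Hex}
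  H(x,p)=\tfrac12|p|^2-f_0(x)\cdot p-V(x)\qquad\text{for }|p|\le R,
\end{equation}
and $(\mathbf A_1)$--$(\mathbf A_4)$ hold with $\Pi=\Id$, $\Lambda=\theta=1$ and an absolute constant $B$. Since $g=0$ and $T=1$, we have $|\cP_\tau v|\le B$ for all $v$ and $\tau$.

Let $x_*=(\frac12,0,\dots,0)$, so that $q(x_*)=1$. In case (F), values at $x_*$ are taken at time $1$. In the deterministic problem, one can go from $x_*$ to the origin at unit speed, using controls with $|a|\le2$, and then rest there with $a=0$. The first part costs at most $1$ and the second at most $-4$. Hence $u^0(x_*)\le-3$. By \eqref{eq:vv} and $d\varepsilon\le c$,
\begin{equation}\label{eq:true}
  u^\varepsilon(x_*)\le-2 .
\end{equation}

\subsection{A barrier estimate}
Set
\[
  \alpha=d+\frac{\gamma}{2\bar\tau},\qquad\omega=\varepsilon^{10},\qquad
  s_k=\frac18+\frac{2k}{\alpha}\log\frac1\omega,\qquad\phi_s=e^{-\alpha(q-s)} .
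\]
For $c$ small, every $k$ in the range of Theorem \ref{thm:lower} satisfies $s_k\le1/6$. We may assume that this range is not empty. Then $s_1\le1/6$, which means that
\begin{equation}\label{eq:tail}
  e^{-\alpha/12}\le\omega^4 .
\end{equation}
The numbers $d$, $\alpha$ and $\bar\tau$ are at most $1/\varepsilon$. So for $|b|\le B$ and $\tau\le\bar\tau$, \eqref{eq:q} gives
\begin{equation}\label{eq:crude}
  (1+\tau)|D\phi_s|+|b\cdot D\phi_s-\tau\Delta\phi_s|\le C\varepsilon^{-4}\phi_s\quad\text{on }\T^d .
\end{equation}

\begin{lem}\label{lem:front}
Let $s\in[\frac18,\frac16]$ and $\tau\in[\varepsilon,\bar\tau]$. Let $p:Q\to\R^d$ be continuous, with $|p|\le\gamma/2$ on $\{q>s\}$, and put $\cL=\cD+D_pH(x,p)\cdot D-\tau\Delta$. Suppose that $w\in\cC$ and $\sigma\ge0$ satisfy
\[
  w(\cdot,0)=0,\qquad|w|\le2B\ \text{ in }Q,\qquad|\cL w|\le\sigma\ \text{ on }\{q>s\}.
\]
Then $|w|\le2B\phi_s+\sigma+B\omega^2$ in $Q$.
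\end{lem}

\begin{proof}
Write $\phi=\phi_s$, and note that $\cD\phi\ge0$. On $\{q>s\}$ we have $D_pH(x,p)=p-f_0$ by \eqref{eq:Hex}. Hence
\[
  \cL\phi\ge\alpha\phi\,\big[(f_0-p)\cdot Dq+\tau\Delta q-\tau\alpha|Dq|^2\big]\quad\text{on }\{q>s\}.
\]
Where $s<q\le1/4$, we have $f_0=\gamma Dq$, and \eqref{eq:q} gives $1\le|Dq|^2\le\pi^2$ and $\Delta q\ge\pi^2d\ge d|Dq|^2$. There the bracket is at least
\[
  |Dq|^2\Big(\frac\gamma2+\tau d-\tau\alpha\Big)=\frac\gamma2|Dq|^2\Big(1-\frac{\tau}{\bar\tau}\Big)\ge0 .
\]
Where $q\ge1/4$, we have $\phi\le\omega^4$ by \eqref{eq:tail}. There \eqref{eq:crude} gives $\cL\phi\ge-C\varepsilon^{-4}\omega^4\ge-\omega^2/2$.

Let $\zeta=t$ in case (F) and $\zeta=1$ in case (D), so that $\cL\zeta=1$ and $0\le\zeta\le1$. The function $\bar w=2B\phi+(\sigma+B\omega^2)\zeta$ satisfies $\cL\bar w\ge\sigma$ on $\{q>s\}$. It also satisfies $\bar w\ge|w|$ on $\{q\le s\}$ and at $t=0$. By the maximum principle, $|w|\le\bar w$ in $Q$.
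\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
{\it Step 1. Algorithm \ref{alg:API}.}
We show by induction that, as long as $s_k\le1/6$,
\begin{equation}\label{eq:ind}
  |v_k|\le\omega\quad\text{and}\quad|Dv_k|\le\omega\qquad\text{on }\{q\ge s_k\}.
\end{equation}
This holds for $k=0$. Assume it for $k$, and let $s_{k+1}\le1/6$. Put $w=v_{k+1}$, $\tau=\tau_{k+1}$, $b=b_{v_k}$ and $\Psi=\phi_{s_k}+\omega^2$.

On $\{q>s_k\}$ we have $V=0$, so $\ell_{v_k}=\frac12|Dv_k|^2\le\omega^2/2$ there. Elsewhere $\Psi\ge1$ and $|\ell_{v_k}|\le B$. Using Lemma \ref{lem:front} with $p=Dv_k$ and $\sigma=\omega^2/2$, we obtain
\[
  |\ell_{v_k}|\le B\Psi,\qquad|w|\le2B\Psi\qquad\text{in }Q.
\]
The function $y=w/\Psi$ satisfies $|y|\le2B$, $y(\cdot,0)=0$, and
\[
  \cD y-\tau\Delta y=\frac{\ell_{v_k}}{\Psi}-\Big(b-2\tau\frac{D\Psi}{\Psi}\Big)\cdot Dy
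  -\frac{b\cdot D\Psi-\tau\Delta\Psi}{\Psi}\,y .
\]
By \eqref{eq:crude}, Lemma \ref{lem:grad} applies to $y$ with $\beta=C\varepsilon^{-4}$. It gives $|Dy|\le C\varepsilon^{-9}$, and therefore $|w|+|Dw|\le C\varepsilon^{-9}\Psi$. On $\{q\ge s_{k+1}\}$ we have $\Psi\le2\omega^2$, so $|w|+|Dw|\le C\varepsilon\omega\le\omega$ there. This proves \eqref{eq:ind}.

In particular $|v_k(x_*)|\le1$ for $k$ in the stated range. By \eqref{eq:true}, $\|v_k-u^\varepsilon\|_\infty\ge1$.

\medskip\noindent
{\it Step 2. The iteration PI-$\lambda$.}
The right-hand side of \eqref{eq:PIlambda} is $(Df_0)^{\top}\lambda_{k-1}+DV$. Apply the maximum principle to $\xi\cdot\lambda_k$ for unit vectors $\xi$. This gives $\|\lambda_k\|_\infty\le\frac14\|\lambda_{k-1}\|_\infty+B$, and so $\|\lambda_k\|_\infty\le2B$ for all $k$.

Suppose that $|\lambda_k|\le\omega$ on $\{q\ge s_k\}$ and that $s_{k+1}\le1/6$. Use Lemma \ref{lem:front} with $p=\lambda_k$, $w=\xi\cdot\lambda_{k+1}$ and $\sigma=\omega/4$. It gives
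\[
  |\lambda_{k+1}|\le3B\omega^2+\omega/4\le\omega\qquad\text{on }\{q\ge s_{k+1}\}.
\]
By induction, $|\lambda_k|\le\omega$ on $\{q\ge1/6\}$ for $k$ in the stated range.

On the other hand, $|Du^\varepsilon|>\gamma/2$ at some point of $Q$ with $q>1/6$. If not, Lemma \ref{lem:front} applies with $s=1/6$, $\tau=\varepsilon$, $p=Du^\varepsilon$, $w=u^\varepsilon$ and $\sigma=\gamma^2/8$. It then gives $|u^\varepsilon(x_*)|\le2B\omega^4+\gamma^2/8+B\omega^2\le1$, contrary to \eqref{eq:true}. Hence $\|\lambda_k-Du^\varepsilon\|_\infty\ge\gamma/2-\omega\ge c$.
\end{proof}

\begin{rmk}\label{rmk:zero}
Without viscosity, the iterations may never approach the solution. Take case (F) with $T=1$, $g=0$, $f(x,a)=a\in\R^d$ and $\ell=\frac12|a|^2+V$, where $V$ is as above. These data satisfy the assumptions on $f$, $\ell$ and the initial datum in \cite[Theorem 1.4]{BNTT}. Start either iteration from zero, with no diffusion. All iterates are smooth. By induction they vanish on $\{q>1/8\}$, because the characteristics there are at rest and the source term is zero. However, the value function $u$ satisfies $u(x_*,1)\le-3$, and $\partial_tu=-\frac12|Du|^2$ a.e.\ on that set. So $Du$ does not vanish a.e.\ there. Some restriction on the horizon, as in \cite{BNTT}, is thus needed for PI-$\lambda$ to converge to $Du$.
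\end{rmk}

\section{Conclusion}

Under $(\mathbf A_1)$--$(\mathbf A_4)$, standard policy iteration on the torus needs about $1/\varepsilon$ steps in the worst case. Lowering the viscosity geometrically in the controlled directions reduces this to $\mathcal O(d\log^2(2d/\varepsilon))$ steps, from any initial guess. The same procedure approximates the viscosity solution of the first-order equation with a polylogarithmic number of linear equations.

Several questions remain. Our upper and lower bounds differ by logarithmic factors. We do not know whether the power $\varepsilon^{-1/2}$ in Theorem \ref{thm:anneal}(ii) is necessary when control constraints are active. The analysis does not cover nonsmooth Hamiltonians, controlled diffusions, or errors in the policy evaluation.

\begin{thebibliography}{99}

\bibitem{AL}
{\sc Achdou, Y., and Lauri\`ere, M.}
Mean field games and applications: numerical aspects.
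In {\em Mean Field Games}, Lecture Notes in Mathematics 2281. Springer, 2020.

\bibitem{AFK}
{\sc Alla, A., Falcone, M., and Kalise, D.}
An efficient policy iteration algorithm for dynamic programming equations.
{\em SIAM J. Sci. Comput. 37} (2015), A181--A200.

\bibitem{BHYZ}
{\sc Bensoussan, A., Han, J., Yam, S.~C.~P., and Zhou, X.}
Value-gradient based formulation of optimal control problem and machine learning algorithm.
{\em SIAM J. Numer. Anal. 61} (2023), 973--994.

\bibitem{BNTT}
{\sc Bensoussan, A., Nguyen, T.~P.~B., Tran, M.-B., and Tu, S.~N.~T.}
Operator splitting, policy iteration, and machine learning for stochastic optimal control.
arXiv:2603.12167 (2026).

\bibitem{BMZ}
{\sc Bokanowski, O., Maroso, S., and Zidani, H.}
Some convergence results for Howard's algorithm.
{\em SIAM J. Numer. Anal. 47} (2009), 3001--3026.

\bibitem{CD}
{\sc Chaintron, L.-P., and Daudin, S.}
Optimal rate of convergence in the vanishing viscosity for quadratic Hamilton--Jacobi equations.
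arXiv:2502.09103 (2025).

\bibitem{CK}
{\sc Cho, N., and Kim, Y.}
Policy iteration for stationary discounted Hamilton--Jacobi--Bellman equations: a viscosity approach.
arXiv:2604.10191 (2026).

\bibitem{CG}
{\sc Cirant, M., and Goffi, A.}
Convergence rates for the vanishing viscosity approximation of Hamilton--Jacobi equations: the convex case.
arXiv:2502.15495 (2025).

\bibitem{CL}
{\sc Crandall, M.~G., and Lions, P.-L.}
Two approximations of solutions of Hamilton--Jacobi equations.
{\em Math. Comp. 43} (1984), 1--19.

\bibitem{Evans}
{\sc Evans, L.~C.}
Adjoint and compensated compactness methods for Hamilton--Jacobi PDE.
{\em Arch. Ration. Mech. Anal. 197} (2010), 1053--1088.

\bibitem{FS}
{\sc Fleming, W.~H., and Soner, H.~M.}
{\em Controlled Markov Processes and Viscosity Solutions}, 2nd ed. Springer, 2006.

\bibitem{GT}
{\sc Gilbarg, D., and Trudinger, N.~S.}
{\em Elliptic Partial Differential Equations of Second Order}. Springer, 2001.

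\bibitem{GGKTZ}
{\sc Gomes, D.~A., Guo, X., Kim, Y., Tran, H.~V., and Zhang, Y.~P.}
Newton's method and policy iterations for viscous Hamilton--Jacobi equations.
arXiv:2611.15678 (2026).

\bibitem{GTZ}
{\sc Guo, X., Tran, H.~V., and Zhang, Y.~P.}
Policy iteration for nonconvex viscous Hamilton--Jacobi equations.
arXiv:2503.02159 (2025).

\bibitem{Howard}
{\sc Howard, R.~A.}
{\em Dynamic Programming and Markov Processes}. MIT Press, 1960.

\bibitem{KA}
{\sc Kantorovich, L.~V., and Akilov, G.~P.}
{\em Functional Analysis}, 2nd ed. Pergamon Press, 1982.

\bibitem{KSS}
{\sc Kerimkulov, B., \v{S}i\v{s}ka, D., and Szpruch, \L.}
Exponential convergence and stability of Howard's policy improvement algorithm for controlled diffusions.
{\em SIAM J. Control Optim. 58} (2020), 1314--1340.

\bibitem{KKCK}
{\sc Kim, M., Kim, Y., Cho, N., and Kim, Y.}
Monotone neural policy iteration for high-dimensional first-order Hamilton--Jacobi--Bellman equations.
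arXiv:2605.07116 (2026).

\bibitem{LSU}
{\sc Lady\v{z}enskaja, O.~A., Solonnikov, V.~A., and Ural'ceva, N.~N.}
{\em Linear and Quasi-linear Equations of Parabolic Type}. American Mathematical Society, 1968.

\bibitem{NN}
{\sc Nesterov, Y., and Nemirovskii, A.}
{\em Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.

\bibitem{Puterman}
{\sc Puterman, M.~L.}
On the convergence of policy iteration for controlled diffusions.
{\em J. Optim. Theory Appl. 33} (1981), 137--144.

\bibitem{PB}
{\sc Puterman, M.~L., and Brumelle, S.~L.}
On the convergence of policy iteration in stationary dynamic programming.
{\em Math. Oper. Res. 4} (1979), 60--69.

\bibitem{SR}
{\sc Santos, M.~S., and Rust, J.}
Convergence properties of policy iteration.
{\em SIAM J. Control Optim. 42} (2004), 2094--2115.

\bibitem{TTZ}
{\sc Tang, W., Tran, H.~V., and Zhang, Y.~P.}
Policy iteration for the deterministic control problems---a viscosity approach.
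{\em SIAM J. Control Optim. 63} (2025), 375--401.

\bibitem{Tran}
{\sc Tran, H.~V.}
{\em Hamilton--Jacobi Equations: Theory and Applications}. Graduate Studies in Mathematics 213. American Mathematical Society, 2021.

\bibitem{YK}
{\sc Yang, H.~J., and Kim, Y.}
Finite-difference neural policy iteration for high-dimensional degenerate Hamilton--Jacobi equations.
arXiv:2611.28639 (2026).

\end{thebibliography}
\end{document}
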